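# Convexity Decides the Regret of Average-Reward Constrained Reinforcement Learning: Optimal Rates With and Without the Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify all long-run specifications, consisting of a Lipschitz objective and a closed constraint set, by their regret in unknown communicating Constrained Markov Decision Processes (CMDPs). If the feasible sublevel sets are convex, regret and constraint violation of order $\tilde O(\sqrt T)$ are attainable without knowing the horizon $T$. For **every** other specification, the minimax rate is $\tilde\Theta((DSA)^{1/3}T^{2/3})$ for large known $T$, where $S$ and $A$ count states and actions and $D$ is the diameter. If the horizon is unknown, the optimal rate for every such specification is almost linear. Up to constant factors, it equals
$$\frac{T}{\ln T\cdot\ln\ln T\cdot\ln\ln\ln T\cdots}.$$
The lower bounds have Bayesian versions, so they also apply to posterior sampling.

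## 1 Introduction

A controller that runs for a long time is usually judged by several averages, such as throughput, delay and energy use. The standard model is the CMDP (Altman, 1999), in which one average is minimized and the others are bounded from above. Many requirements have a different shape. An operator may bound the variance of a delay, ask that two of three service targets be met, or require that a machine be used either rarely or heavily. These requirements are not convex.

For linear constraints, Provodin, Kaptein and Pechenizkiy (2024) propose a posterior sampling algorithm, PSConRL, for communicating CMDPs. It repeatedly solves the constrained problem in a sampled model, and it explores when that problem is infeasible. They stress two properties: $\tilde O(\sqrt T)$ regret, and no need to know $T$. The scheme uses no Lagrange multipliers, so it can be written down for any constraint set. This raises a basic question. *For which specifications can any algorithm have either property?*

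**Our main contribution** is a complete answer. Both properties are attainable for convex specifications. For every nonconvex one, the regret exponent becomes $2/3$, and without the horizon no exponent below $1$ is possible. We determine the horizon-free rate up to constants and give an integral test for attainable rates. The doubling trick fails because two periods that each satisfy the specification can violate it when averaged.

| Work | Specification | Needs $T$ | Regret and violation |
|---|---|---|---|
| Chen et al. (2022), Alg. 4 | linear | yes | $\tilde O(\sqrt T)$ |
| Provodin et al. (2024) | linear | no | Bayesian $\tilde O(DS\sqrt{AT})$ stated; see Example 3.2 |
| Yu et al. (2026) | linear, Slater condition | yes | $\tilde O(\sqrt T)$ |
| Sani et al. (2012); Vakili and Zhao (2016) | mean–variance bandits | – | $\tilde\Theta(T^{2/3})$ |
| This paper | every convex one | no | $\tilde O(DS\sqrt{AT})$ |
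| This paper | every nonconvex one | yes | $\tilde\Theta((DSA)^{1/3}T^{2/3})$ |
| This paper | every nonconvex one | no | $\Theta\big(T/(\ln T\ln\ln T\cdots)\big)$ |

*Table 1. Rates for a fixed specification.*

The closest earlier result is the $T^{2/3}$ rate for mean–variance bandits (Sani et al., 2012; Vakili and Zhao, 2016), which concerns one objective and no dynamics. We show that every failure of convexity produces this exponent, and we find the dependence on $D$, $S$ and $A$. To our knowledge, the classification and the horizon-free rate are new even for bandits.

Section 2 sets up the problem and Section 3 describes the algorithms. Section 4 states the theorems and derives them from five lemmas, which are proved in Appendix A. Section 5 discusses related work and Section 6 concludes.

## 2 Problem formulation

### 2.1 Constrained Markov Decision Processes

A model has finite state and action sets, an initial state, and transition probabilities $p_z$ for each pair $z=(s,a)$. Each pair has a cost vector $c(z)\in U:=(0,1)^d$. We take the cube open so that a failure of convexity cannot be confined to its boundary. Norms and distances are in $\ell_\infty$ unless marked otherwise.

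The diameter $D(p)$ is the largest, over pairs of states, of the least expected time needed to travel from one to the other. By convention $D(p)\ge1$. The model is *communicating* if $D(p)<\infty$.

The occupancy measures and the attainable average costs are
$$\mathcal K(p)=\Big\{\mu\ge0:\ \sum_z\mu_z=1,\ \ \sum_a\mu_{s,a}=\sum_z\mu_zp_z(s)\ \ \forall s\Big\},\qquad Q(p)=\{\mu\cdot c:\mu\in\mathcal K(p)\}.$$

We use the following standard fact (Puterman, 1994; Bartlett and Tewari, 2009). Let $p$ be communicating, let a scalar cost $\varphi$ take values in an interval of length $r$, and put $g=\min_{\mu\in\mathcal K(p)}\mu\cdot\varphi$. Then there is a function $h$ on states, with values in $[0,rD(p)]$, such that
$$\varphi(z)+p_zh-h(s)\ge g\qquad\text{for all }z=(s,a).\tag{1}$$

### 2.2 The reinforcement learning problem

A *specification* is a 1-Lipschitz function $f:\mathbb R^d\to\mathbb R$ together with a closed set $C\subseteq\mathbb R^d$. Its optimal value is $f^*=\min\{f(x):x\in Q(p)\cap C\}$, attained at some point $x^*$.

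The learner knows the states, actions, costs and specification, but not $p$ or $D(p)$. Let $\bar c_T=\frac1T\sum_{t\le T}c(z_t)$. We combine regret and violation in one quantity:
$$\ell(x)=(f(x)-f^*)_++\operatorname{dist}(x,C),\qquad \mathcal R_T=T\,\mathbb E\,\ell(\bar c_T).$$

For the usual choice $f(x)=x_0$ and $C=\{x:x_i\le\tau_i,\ 1\le i\le m\}$, this is
$$\mathcal R_T=\mathbb E\Big(\sum_tc_0(z_t)-Tf^*\Big)_++\mathbb E\max_{i\ge1}\Big(\sum_tc_i(z_t)-T\tau_i\Big)_+ .$$
The positive parts are taken after summation. Taken at each step, they can grow linearly even under an optimal policy.

The *Bayesian regret* is the average of $\mathcal R_T$ over a prior on models. An algorithm is *horizon-free* if it does not take $T$ as an input. Algorithms may be randomized.

The loss $\ell$ is 2-Lipschitz and vanishes at $x^*$, so it is at most $2$ on the cube. Hence, if $x$ is the average cost of the last $T-n$ steps,
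$$T\ell(\bar c_T)\le(T-n)\ell(x)+4n.\tag{2}$$

### 2.3 Assumptions

**Assumption 2.1.** The model has at most $S$ states, at most $A$ actions and diameter at most $D$, and $Q(p)\cap C\neq\emptyset$.

We call this class $\mathcal M(S,A,D)$. Strict feasibility is not assumed.

**Definition 2.2.** A specification is *convex* if $\{x\in C\cap U:f(x)\le v\}$ is convex for every $v\in\mathbb R$. Otherwise it is *nonconvex*.

We write $\iota_T=\ln(2SAT)$. Unless stated otherwise, $O(\cdot)$ in a regret bound hides an absolute constant. A number of steps is *polynomially large* if it exceeds a suitable fixed polynomial in $d,D,S,A$.

## 3 Learning algorithms for general specifications

We use three algorithms. STEER drives the average cost toward optimistic targets. COMMIT estimates $Q(p)$, selects one target and steers to it. RESTART calls COMMIT at rare random times.

### 3.1 Algorithm description

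**Algorithm 1: STEER$(f,C)$.** Episode $k$ begins at time $t_k$, with visit counts $N_k(z)$ and empirical transitions $\hat p_z$ (uniform for unvisited pairs).

1. Let $\mathcal P_k(z)$ be the set of distributions within $\ell_1$-distance
$$\beta_k(z)=\sqrt{14S\ln(4At_k)/\max\{1,N_k(z)\}}$$
of $\hat p_z$.
2. Choose a target $y_k$ minimizing $f$ over $C\cap\bigcup_{q\in\mathcal P_k}Q(q)$. If this set is empty, take any point of the cube.
3. Put $B_k=\sqrt{dt_k/(SA)}$ and $\gamma_k=1-1/t_k$. For states $s$ and *balances* $G\in[-B_k,B_k]^d$, solve
$$V_k(s,G)=\min_{a,\ q\in\mathcal P_k(s,a),\ \|G'\|\le B_k}\Big\{\|G+c(s,a)-y_k-G'\|+\gamma_k\,qV_k(\cdot,G')\Big\}.\tag{3}$$
4. Start with balance $0$. At $(s_t,G_t)$, choose a minimizer $(a_t,q_t,G_{t+1})$ in (3) and play $a_t$.
5. End the episode as soon as some pair $z$ has been played $\max\{1,N_k(z)\}$ times in it.

The balance records how far the cumulative cost has drifted from the target. Part of the drift may be written off, and (3) minimizes the discounted amount written off.

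**Algorithm 2: COMMIT$(N)$.**

1. *Explore for $N$ steps.* Use $K=\lfloor N^{1/4}\rfloor$ blocks of length $L=\lfloor N/K\rfloor$, and play any leftover steps arbitrarily. In block $j$, run a fresh copy of UCRL2 (Jaksch et al., 2010) with confidence parameter $N^{-2}$ and reward $L/(L+n_j(z))$. Here $n_j(z)$ counts the visits to $z$ in earlier blocks.
2. *Choose a target.* Let $\hat p$ be the empirical model and let $\rho=\kappa_0\iota_N\sqrt{dD(\hat p)SA/N}$, where $\kappa_0$ is the absolute constant of Lemma 4.5. Choose $y$ minimizing $f$ over
$$\{y\in C\cap[0,1]^d:\operatorname{dist}(y,Q(\hat p))\le\rho\}.$$
If this set is empty, take any point of the cube.
3. *Steer.* Run STEER$(\|\cdot-y\|,\mathbb R^d)$ forever.

A *rate* is a nonincreasing function $\epsilon:[1,\infty)\to(0,1]$. For a rate, put
$$I(u,v)=\int_u^v\frac{\epsilon(t)}t\,dt.$$

**Algorithm 3: RESTART$(\epsilon,\omega)$.** Draw $W$ uniformly from $[0,1]$ and begin by playing arbitrarily. After step $t\ge2$, check whether the interval $(I(1,t-1),I(1,t)]$ contains a point of $\omega(W+\mathbb Z)$. If it does, discard the current run and start COMMIT$(t)$.

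**Remark 3.1.** No algorithm is given the diameter. Our results concern regret, and the difficulty of computing a target depends on $(f,C)$. For fixed $d$, equation (3) can be solved to accuracy $1/t_k$ on a grid in polynomial time. This approximation adds $O(1)$ to the regret per episode.

### 3.2 Importance of feedback and of keeping the target

The first example explains why STEER keeps a balance. Examples of this kind appear in Cheung (2019).

**Example 3.2.** Take two states and the deterministic actions *stay* and *move*. The main cost is $1$ for moving and $0$ for staying. Each state may be occupied at most 60% of the time. The diameter is $1$, and the uniformly random policy is strictly feasible.

Every optimal occupancy measure gives positive mass to both states and none to *move*. Its stationary policy therefore never moves, and it violates one constraint by $0.4T$. PSConRL plays this policy when the prior is concentrated on this model. For this reason we prove the convex bound ourselves and do not rely on the theorem of Provodin et al.

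The second example explains why targets must change rarely.

**Example 3.3.** Suppose a frequency must be at most $1/4$ or at least $3/4$. Two actions produce the frequencies $(1/4,\,3/4-\Delta)$ in one model and $(1/4+\Delta,\,3/4)$ in another. Telling the models apart takes about $\Delta^{-2}$ steps.

A learner that starts on the wrong side and stays there has loss about $\Delta$ forever. A learner that changes sides at time $t$ drags its running average through the forbidden interval, and its cumulative violation is then of order $t$. If $T$ is known, the change can be made well before $T$. Otherwise the learner must make a change unlikely at every time scale.

## 4 Regret bounds

Define $\Lambda(t)=1$ for $t\le e$ and $\Lambda(t)=\ln t\cdot\Lambda(\ln t)$ for $t>e$. Thus $\Lambda(t)$ is the product of all iterated logarithms of $t$ that exceed $1$. Suprema below are over $\mathcal M(S,A,D)$.

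**Theorem 4.1.** *Fix a specification.*

*(a) If it is convex, the horizon-free algorithm STEER satisfies, for all $T$,*
$$\sup\mathcal R_T=O\big(\iota_TD\sqrt{(S+d)SAT}\big).$$

*If it is nonconvex, there is $b>0$, depending only on the specification, such that the following hold.*

*(b) Let $S\ge5$, $A\ge2$, $D\ge(\ln S)/b$ and $T\ge DSA/b$. Under some prior on $\mathcal M(S,A,D)$, every algorithm has Bayesian regret at least*
$$b\,(DSA)^{1/3}T^{2/3}.$$
*Conversely, for polynomially large $T$, an algorithm that knows $T$ attains*
$$\sup\mathcal R_T=O\big((dDSA\,\iota_T^2)^{1/3}T^{2/3}\big).$$

*(c) For all $S,A,D\ge2$,*
$$b\ \le\ \inf_{\text{horizon-free algorithms}}\ \limsup_{T\to\infty}\ \frac{\Lambda(T)}T\sup\mathcal R_T\ \le\ O(1).$$

The next theorem explains where $\Lambda$ comes from. Call a rate *slow* if $\epsilon(t)\ln^2t$ is eventually nondecreasing.

**Theorem 4.2.** *Fix a nonconvex specification and a rate $\epsilon$, and let*
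$$I_*=\liminf_{x\to\infty}\int_x^{e^x}\frac{\epsilon(t)}t\,dt .$$

*(a) If $I_*>0$ and $\epsilon$ is slow, then for a suitable $\omega$, RESTART has $\limsup_T\sup\mathcal R_T/(T\epsilon(T))$ bounded by a constant that depends only on $\epsilon$.*

*(b) If $I_*=0$, there is one fixed prior on $\mathcal M(2,2,2)$ under which, for every horizon-free algorithm, the ratio of Bayesian regret to $T\epsilon(T)$ is unbounded.*

*(c) If $\epsilon(t)\to0$, then for every horizon-free algorithm and every $t_0$, some model in $\mathcal M(2,2,2)$ satisfies*
$$\mathbb P\big(\ell(\bar c_t)>\epsilon(t)\text{ for some }t\ge t_0\big)\ge1/4.$$

**Remark 4.3.** Without the horizon, regret of order $T/(\ln T\ln\ln T)$ is attainable, and $T/(\ln T\,(\ln\ln T)^{1.01})$ is not. By Theorem 4.2(c), no sublinear bound holds at all times simultaneously with high probability, uniformly over models.

### 4.1 Key lemmas

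The first lemma applies to any specification. Its proof replaces the bias span of a constrained optimal policy by the diameter, by averaging (3) over a uniformly random balance.

**Lemma 4.4 (Steering lemma).** *Let $Y^*=\{y\in C\cap U:f(y)\le f^*\}$. For each $T$, with probability at least $1-2/T$, STEER satisfies*
$$\operatorname{dist}(\bar c_T,\operatorname{conv}Y^*)=O\big(\iota_TD\sqrt{(S+d)SA/T}\big).$$

The second lemma shows that one trajectory reveals the whole attainable set at the rate $\sqrt{DSA/N}$.

**Lemma 4.5 (Estimation lemma).** *There is an absolute constant $\kappa_0$ with the following property. For polynomially large $N$, with probability $1-O(1/N)$, step 1 of COMMIT gives $D(p)/2\le D(\hat p)\le2D(p)$, and the Hausdorff distance between $Q(\hat p)$ and $Q(p)$ is at most $\rho$.*

The third lemma finds a copy of Example 3.3 inside every nonconvex specification. No smoothness of $f$ or $C$ is needed.

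**Lemma 4.6 (Chord lemma).** *For every nonconvex specification there are $u_0,u_1\in U$, $\alpha\in(0,1/2)$ and $\kappa>0$ with the following property. Write $x(\theta)=(1-\theta)u_0+\theta u_1$. If $Q(p)$ contains $x(\alpha)$ or $x(1-\alpha)$, then $Q(p)\cap C\ne\emptyset$ and*
$$\ell(x(\theta))\ge\kappa\min\{\theta-\alpha,\ 1-\alpha-\theta\}\qquad\text{for all }\theta\in[0,1].\tag{4}$$

The last two lemmas turn (4) into lower bounds. They concern a fixed nonconvex specification, and their constants depend only on $\alpha$ and $\kappa$.

**Lemma 4.7 (Commitment lemma).** *The lower bound of Theorem 4.1(b) holds.*

**Lemma 4.8 (Crossing lemma).** *There are $b_1>0$ and $n_0$ such that for each integer $n\ge n_0$ there are two models $M_n^\pm\in\mathcal M(2,2,2)$ with the following property. For every algorithm and every integer $N\ge n^2$, in one of the two models, with probability at least $1/4$,*
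$$\ell(\bar c_N)\ge\frac{b_1}{\sqrt n}\qquad\text{or}\qquad\sum_{t=n+1}^N\frac{\mathbb 1\{\ell(\bar c_t)\ge b_1\}}t\ge b_1 .$$

The hard models use only the two cost vectors $u_0,u_1$. They therefore also cover variance constraints, where cost vectors must have the form $(r,r^2)$. With $r\in\{1/4,3/4\}$, the variance at $x(\theta)$ is $\theta(1-\theta)/4$, so (4) holds for any upper limit on the variance in $(0,1/16)$.

### 4.2 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1(a).** For a convex specification, $\operatorname{conv}Y^*=Y^*$, and $\ell$ vanishes on this set. Apply Lemma 4.4. Its failure event adds at most $4$ to $\mathcal R_T$.

**Theorem 4.1(b).** The lower bound is Lemma 4.7. For the upper bound, consider COMMIT$(N)$ with $N$ polynomially large.

On the event of Lemma 4.5, the point $x^*$ is a candidate in step 2. Hence $\ell(y)=0$ and $\operatorname{dist}(y,Q(p))\le2\rho$. In step 3, the set $\operatorname{conv}Y^*$ of Lemma 4.4 lies in the ball of radius $2\rho$ around $y$. By (2), for every $T$ and every initial state,
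$$\mathcal R_T=O\Big(N+T\iota_N\sqrt{dD(p)SA/N}+\iota_TD(p)\sqrt{(S+d)SAT}\Big).\tag{5}$$
The failure events contribute $O(1+T/N)$, which is absorbed.

Given $T$, first run step 1 of COMMIT for $\lceil\sqrt T\rceil$ steps, and let $\hat D$ be the empirical diameter. If $\hat D$ is infinite, play arbitrarily. Otherwise run COMMIT$(N)$ afresh with
$$N=\lceil(d\hat DSA\iota_T^2)^{1/3}T^{2/3}\rceil.$$
By (2) and Lemma 4.5, the preliminary run and its failure event cost $O(\sqrt T)$. Outside that event, $\hat D$ is within a factor $2$ of $D(p)$, and (5) gives the claim for polynomially large $T$.

**Theorem 4.2(a).** Let $T$ be large and put $x=\ln T$. Monotonicity gives $I(x,x^7)\le6\epsilon(x)\ln x$. Slowness gives $I(x^7,x^8)\ge\epsilon(x)\ln x/64$. Since $x^8\le T$,
$$I(x^7,T)\ge I(x,e^x)/385 .$$
Take $\omega=\min\{I_*,1\}/400$. For large $T$, the interval $(I(1,x^7),I(1,T)]$ has length at least $\omega$. So the last restart time $\tau\le T$ satisfies $\tau>\ln^7T$, whatever the value of $W$.

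A restart occurs after step $t$ with probability at most $\epsilon(t-1)/(\omega(t-1))$. Slowness gives $\epsilon(\sqrt T)\le4\epsilon(T)$. Therefore
$$\mathbb E\tau\le\frac2\omega\sum_{t<T}\epsilon(t)\le\frac2\omega\big(\sqrt T+4T\epsilon(T)\big).$$

Condition on $W$, and apply (2) with $n=\tau$ and (5) with $N=\tau$. For large $T$, uniformly over $\mathcal M(S,A,D)$, the middle term of (5) is at most $T\tau^{-1/3}$. Hence
$$\mathcal R_T=O\big(\mathbb E\tau+T\ln^{-7/3}T+T^{2/3}\big).$$
A slow rate is eventually at least a positive multiple of $\ln^{-2}T$. The limit superior is therefore $O(1/\omega)$.

**Theorem 4.2(b).** Take expectations in Lemma 4.8. With $b_2=\min\{b_1,b_1^2\}/4$, one of the models $M_n^\pm$ satisfies
$$\sqrt n\,\frac{\mathcal R_N}N+\sum_{t=n+1}^N\frac{\mathcal R_t}{t^2}\ge b_2.\tag{6}$$

Choose large numbers $x_j\to\infty$ with $I(x_j,e^{x_j})\le4^{-j}$. Put $n_j=\lceil x_j\rceil$ and $N_j=\lfloor e^{x_j}\rfloor$, so that $\ln(N_j/n_j)\ge\sqrt{n_j}$. By monotonicity, both $\sqrt{n_j}\,\epsilon(N_j)$ and $\sum_{n_j<t\le N_j}\epsilon(t)/t$ are at most $4^{-j}$.

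Give each of $M_{n_j}^\pm$ prior mass $2^{-j-1}$, for $j\ge1$. Suppose the Bayesian regret is at most $Kt\epsilon(t)$ for all $t$. Then both models of index $j$ have $\mathcal R_t\le2^{j+1}Kt\epsilon(t)$. Now (6) gives $b_2\le4K2^{-j}$ for all $j$, a contradiction.

**Theorem 4.2(c).** Choose $n\ge\max\{n_0,t_0\}$ with $\epsilon(n)<b_1$. Then choose $N\ge n^2$ with $\epsilon(N)<b_1/\sqrt n$, and apply Lemma 4.8.

**Theorem 4.1(c).** Take $\epsilon=1/\Lambda$. Since $\Lambda(e^x)=x\Lambda(x)$ for $x\ge1$, the function $I(x,e^x)$ has derivative zero. It therefore equals $I(1,e)=1$.

To see that $\epsilon$ is slow, let $\sigma(x)=x\Lambda'(x)/\Lambda(x)$, which is defined off a discrete set. It vanishes for $x<e$, and $\sigma(x)=(1+\sigma(\ln x))/\ln x$ for $x>e$. So $\sigma\le1$ on $(e,e^e)$, and by induction $\sigma\le2/e$ beyond $e^e$. Hence $x/\Lambda(x)$ is nondecreasing. At $x=\ln t\ge1$ it equals $\epsilon(t)\ln^2t$.

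The upper bound now follows from Theorem 4.2(a). For the lower bound, suppose $\sup\mathcal R_t\le Kt/\Lambda(t)$ for all large $t$. With $N=\lfloor e^n\rfloor$, the left side of (6) is at most $K(1+o(1))$. Hence $K\ge b_2$. ∎

## 5 Related work

**Linear and convex specifications.** Average-reward CMDPs with linear constraints are studied by Singh et al. (2020), Chen et al. (2022), Provodin et al. (2024) and Yu et al. (2026). Convex objectives and constraints are treated by Agrawal and Devanur (2014) for bandits, and by Cheung (2019), Miryoosefi et al. (2019), Brantley et al. (2020) and Zahavy et al. (2021) for MDPs. These works assume convexity. Theorem 4.1 shows that $\sqrt T$ regret requires it.

**Nonconvex specifications.** Sani et al. (2012) use explore-then-commit for mean–variance bandits, and COMMIT follows that pattern. Cassel et al. (2018) give instance-dependent bounds for general criteria of the empirical reward distribution. In adversarial repeated games, knowing the horizon changes which nonconvex sets can be approached (Blackwell, 1956; Vieille, 1992). In our setting there is no adversary, and every point of $Q(p)$ can be approached. The obstacle is only that $p$ must be learned.

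**Techniques.** STEER takes its confidence sets and episodes from UCRL2. The idea of adding cumulative cost to the state is used by Sootla et al. (2022) and, for average-reward regret, by Yu et al. (2026). The latter analysis uses the bias spans of an optimal stationary policy, a Slater margin and the horizon. Our averaging argument avoids these. It uses the smoothing effect of a uniform perturbation in a cube, as in Kalai and Vempala (2005).

Exploring with rewards that decrease in the visit counts follows Hazan et al. (2019) and Tarbouriech and Lazaric (2019). Bounding average variance by a bias span is standard; see Zamir et al. (2026). Lemma 4.6 is related to the Bunt–Motzkin theorem, which says that a closed nonconvex set has a point with two nearest points in the set. Products of iterated logarithms also arise in unbounded search (Bentley and Yao, 1976).

## 6 Conclusion

Convexity of the feasible sublevel sets decides the difficulty of learning in communicating CMDPs. With it, regret is $\tilde O(\sqrt T)$ and the horizon is not needed. Without it, the optimal regret is $\tilde\Theta((DSA)^{1/3}T^{2/3})$ for a large known horizon and $\Theta(T/\Lambda(T))$ for an unknown one.

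We did not optimize the dependence on $D$ and $S$ in the convex case, the dependence on $d$, or the burn-in times. The Bayesian lower bounds use specially chosen priors, and smooth priors may allow faster rates.

## A Omitted details for Section 4

We use two results of Jaksch et al. (2010).

- By their Lemma 17, the probability that $p$ lies outside the confidence sets of Algorithm 1, computed at a given time $t$, is at most $t^{-6}$.
- By their Theorem 2, for rewards $r$ in $[0,1]$, any initial state and $L>1$, UCRL2 collects in $L$ steps at least
$$L\max_{\mu\in\mathcal K(p)}\mu\cdot r-34DS\sqrt{AL\ln(L/\delta)}$$
with probability at least $1-\delta$.

### A.1 Proof of the Steering lemma (Lemma 4.4)

Call episode $k$ *good* if $p\in\mathcal P_k$. In a good episode $x^*$ is a candidate target, so $y_k\in Y^*$. Fix a good episode and drop the index $k$ from $V,B,\gamma,y$.

**Oscillation of $V$.** Equation (3) is the fixed-point equation of a contraction. It has a unique bounded solution $V\ge0$, which is 1-Lipschitz in $G$.

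Taking $q=p_{s,a}$ and $G'=G$ gives $V(s,G)\le1+p_{s,a}V(\cdot,G)$ for every action $a$. Apply this along a policy that reaches $s'$ in expected time at most $D$. Optional stopping gives
$$V(s,G)\le D+V(s',G).\tag{7}$$
Thus $V(s,G)=V_0(G)+h(s,G)$, where $V_0=\min_sV(s,\cdot)$ is 1-Lipschitz and $0\le h\le D$. The total oscillation of $V$ is at most $D+2B$.

**Average of $V$.** Choose $q\in\mathcal P_k$ and $\mu\in\mathcal K(q)$ with $\mu\cdot c=y$. Draw $(s,a)\sim\mu$ and $s'\sim q_{s,a}$. Independently, draw $G$ uniformly from $[-B,B]^d$. Put $u=c(s,a)-y$. Then $\|u\|\le1$ and $\mathbb Eu=0$, and $(s',G)$ has the same law as $(s,G)$.

Let $\Pi$ be coordinatewise projection onto the box. Put $G'=\Pi(G+u)$ and $\chi=d/(2B)$. For fixed $u$ and $\theta\in[0,1]$, the laws of $G+\theta u$ and $G$ are within total variation distance $\theta\chi$. Conditioning on $(s,a,s')$, we obtain
$$\mathbb E\|G+u-G'\|\le\chi,\qquad\mathbb Eh(s',G')\le\mathbb Eh(s',G)+D\chi.$$

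To treat $V_0$, let $\phi=V_0\circ\Pi$ and $\bar\phi(x)=\mathbb E\phi(G+x)$. The function $\phi$ is 1-Lipschitz, so $\|\nabla\phi\|_1\le1$ almost everywhere. The function $\bar\phi$ is continuously differentiable, with $\nabla\bar\phi(x)=\mathbb E\nabla\phi(G+x)$. The total variation bound gives
$$u\cdot\big(\nabla\bar\phi(\theta u)-\nabla\bar\phi(0)\big)\le2\theta\chi .$$
Integrating over $\theta$ gives $\bar\phi(u)\le\bar\phi(0)+u\cdot\nabla\bar\phi(0)+\chi$. Since $\mathbb Eu=0$, it follows that $\mathbb EV_0(G')\le\mathbb EV_0(G)+\chi$.

Now insert $(a,q_{s,a},G')$ into (3) and take expectations. The three estimates give
$$(1-\gamma)\,\mathbb EV(s,G)\le(D+2)\chi.$$
With the oscillation bound,
$$(1-\gamma)\max V\le\frac{(D+2)d}{2B}+\frac{D+2B}{t_k}.\tag{8}$$

**One episode.** Let $T_k$ be the length of the episode, truncated at time $T$. Before its last step, each pair has been played at most $N_k(z)$ times in the episode. Hence $T_k\le t_k$.

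Put $w_t=\|G_t+c(z_t)-y-G_{t+1}\|$ and $v_t=V(\cdot,G_{t+1})$. By (3),
$$w_t=\big[V(s_t,G_t)-V(s_{t+1},G_{t+1})\big]+\xi_t+(p_{z_t}-q_t)v_t+(1-\gamma)q_tv_t,$$
where $\xi_t=v_t(s_{t+1})-p_{z_t}v_t$.

The first term telescopes. By (7), $|\xi_t|\le D$ and $(p_{z_t}-q_t)v_t\le D\beta_k(z_t)$. The last term is bounded by (8). Summing over the episode,
$$\Big\|\sum_t(c(z_t)-y_k)\Big\|\le B_k+\sum_tw_t\le2D+5B_k+\frac{(D+2)dT_k}{2B_k}+\sum_t\big(\xi_t+D\beta_k(z_t)\big).\tag{9}$$

**All episodes.** We may assume $T\ge\max\{2,SA\}$, since otherwise the claim is trivial. With probability at least $1-1/T$, every episode with $t_k\ge\sqrt T$ is good. The earlier episodes occupy at most $2\sqrt T$ steps. In the analysis we replace their targets by $x^*$, at a cost of at most $2\sqrt T$.

Set $\xi_t=0$ in early episodes and in episodes that are not good. The balance $G_{t+1}$ is chosen before $s_{t+1}$ is drawn, so $(\xi_t)$ is a martingale difference sequence. By Azuma's inequality, $\sum_t\xi_t\le D\sqrt{2T\ln T}$ with probability at least $1-1/T$.

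Each completed episode doubles a count or visits a new pair, so there are $O(SA\iota_T)$ episodes. Within episode $k$ we have $t\le2t_k$, and the running count of $z$ is at most $2\max\{1,N_k(z)\}$. Therefore
$$\sum_k\frac{T_k}{\sqrt{t_k}}\le2\sqrt{2T},\qquad\sum_t\beta_{k(t)}(z_t)=O\big(S\sqrt{AT\iota_T}\big).$$
Summing (9) gives
$$\Big\|\sum_{t\le T}(c(z_t)-y_{k(t)})\Big\|=O\big(\iota_TD\sqrt{(S+d)SAT}\big).$$
The average of the targets lies in $\operatorname{conv}Y^*$. ∎

### A.2 Proof of the Estimation lemma (Lemma 4.5)

In this proof $D=D(p)$ and $\iota=\iota_N$. The symbol $\mathsf P$ denotes a factor bounded by a fixed polynomial in $d,D,S,A,\iota$, which may change between occurrences. Let $n_z$ be the final visit counts.

**Coverage.** Since $x\le2\ln(1+x)$ on $[0,1]$, the total exploration reward is
$$L\sum_z\sum_{j\le K}\frac{n_{j+1}(z)-n_j(z)}{L+n_j(z)}\le2LSA\ln(1+K)\le2LSA\iota.$$
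In every block, the reward of $z$ is at least $L/(L+n_z)$. Apply the UCRL2 guarantee to all blocks. With probability at least $1-1/N$, every $\mu\in\mathcal K(p)$ satisfies
$$\sum_z\frac{\mu_z}{L+n_z}\le\frac{2SA\iota}{KL}+\mathsf PL^{-3/2}\le\frac{5SA\iota}N.$$
The last step uses $KL\ge N/2$ and $L^{-3/2}=O(N^{-9/8})$.

For each $z=(s,a)$, some $\mu\in\mathcal K(p)$ has $\mu_z\ge1/(D+1)$: play $a$ in $s$ and return to $s$ as fast as possible. Hence $L+n_z\ge N/(5(D+1)SA\iota)\ge2L$, and so $n_z\ge L$. We conclude that
$$\sum_z\frac{\mu_z}{n_z}\le\frac{10SA\iota}N\quad\text{for all }\mu\in\mathcal K(p),\qquad\min_zn_z\ge\frac N{\mathsf P}.\tag{10}$$

**Concentration.** Take a $1/N$-net of the $\ell_1$ unit ball of $\mathbb R^d$, with at most $(3N)^d$ points. For each $\lambda$ in the net, fix a solution $h_\lambda$ of (1) for the cost $\lambda\cdot c$, with values in $[0,D]$. Let $\sigma_z^2(w)$ denote the variance of $w$ under $p_z$.

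Apply Bernstein's inequality to each $h_\lambda$ and to each state indicator, with a union bound over pairs and sample sizes. With probability at least $1-1/N$, for some $J=O(d\iota)$,
$$|(\hat p_z-p_z)h_\lambda|\le\sigma_z(h_\lambda)\sqrt{2J/n_z}+DJ/n_z,\tag{11}$$
$$|\hat p_z(s')-p_z(s')|\le\sqrt{2Jp_z(s')/n_z}+J/n_z.$$
The second bound and (10) give $\eta:=\max_z\|\hat p_z-p_z\|_1\le\mathsf P/\sqrt N$. After centering $w$ and applying Cauchy–Schwarz, they also give
$$|(\hat p_z-p_z)w|\le\mathsf P\big(\sigma_z(w)/\sqrt N+1/N\big)\quad\text{for all }w\text{ with }\|w\|\le2D.\tag{12}$$

**Diameter.** For polynomially large $N$ we have $\eta D\le1/4$. Fix a goal state. Under $p$ and a shortest-path policy, the optimal hitting-time function decreases by $1$ per step in expectation. Under $\hat p$ and the same policy, it decreases by at least $1-\eta D\ge1/2$. Thus $D(\hat p)\le2D$. Exchanging $p$ and $\hat p$ gives $D\le2D(\hat p)$.

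**A crude comparison.** Take any scalar cost with range of length $r$. Let $g,\hat g$ be its optimal values under $p,\hat p$, with minimizers $\mu^*,\hat\mu$ and solutions $h,\hat h$ of (1). Average (1) for $p$ against $\hat\mu$, and (1) for $\hat p$ against $\mu^*$. This gives
$$\sum_z\hat\mu_z(\hat p_z-p_z)h\ \le\ \hat g-g\ \le\ \sum_z\mu^*_z(\hat p_z-p_z)\hat h.\tag{13}$$
In particular,
$$|\hat g-g|\le2D\eta r.\tag{14}$$

**The sharp comparison.** Now let the cost be $\varphi=\lambda\cdot c$ with $\lambda$ in the net, and let $h=h_\lambda$. For any $\mu\in\mathcal K(p)$ and any function $w$, stationarity gives
$$\sum_z\mu_z\sigma_z^2(w)=\sum_{z=(s,a)}\mu_z\,(w(s)-p_zw)(w(s)+p_zw).\tag{15}$$
By (1), $h(s)-p_zh\le1$. Since $0\le h\le D$, it follows that $\sum_z\mu_z\sigma_z^2(h)\le2D$. Then (10), (11) and Cauchy–Schwarz give
$$\Xi:=\max_{\mu\in\mathcal K(p)}\sum_z\mu_z|(\hat p_z-p_z)h|\le\sqrt{40JDSA\iota/N}+\mathsf P/N .$$

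For the lower side of (13), apply (14) to the cost $-|(\hat p_z-p_z)h|$, whose range has length at most $\eta D$. The maximum above, taken over $\mathcal K(\hat p)$ instead, is then at most $\Xi+2D^2\eta^2$. Hence $\hat g-g\ge-\Xi-\mathsf P/N$.

For the upper side, put $w=\hat h-h$. Let $\delta_z,\hat\delta_z\ge0$ be the slacks in (1) for $p$ and $\hat p$. Stationarity of $\mu^*$ and (14) give
$$\sum_z\mu^*_z\delta_z=0,\qquad\sum_z\mu_z^*\hat\delta_z=g-\hat g+\sum_z\mu_z^*(\hat p_z-p_z)\hat h\le4D\eta.$$
Moreover,
$$p_zw-w(s)=\hat\delta_z-\delta_z+\hat g-g+(p_z-\hat p_z)\hat h.$$
So $\sum_z\mu_z^*|p_zw-w(s)|\le8D\eta$, and (15) gives $\sum_z\mu_z^*\sigma_z^2(w)\le32D^2\eta$. By (12) and (13),
$$\hat g-g\le\Xi+\sum_z\mu_z^*|(\hat p_z-p_z)w|\le\Xi+\mathsf PN^{-3/4}.$$

The Hausdorff distance between the convex sets $Q(p)$ and $Q(\hat p)$ equals $\sup_{\|\lambda\|_1\le1}|\hat g-g|$. Both $g$ and $\hat g$ are 1-Lipschitz in $\lambda$ for the $\ell_1$ norm, so passing from the net to the ball adds at most $2/N$. For polynomially large $N$, the distance is therefore $O(\iota\sqrt{dDSA/N})$. Finally, $D\le2D(\hat p)$. ∎

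### A.3 Proof of the Chord lemma (Lemma 4.6)

It suffices to find distinct $x,y\in C\cap U$ and $\kappa'>0$ such that, with $v=\max\{f(x),f(y)\}$,
$$(f(u)-v)_++\operatorname{dist}(u,C)\ge\kappa'\min\{\|u-x\|,\|u-y\|\}\qquad\text{for all }u\in[x,y].\tag{16}$$
Indeed, $U$ is open, so the segment extends equally at both ends to a segment $[u_0,u_1]\subset U$. If $Q(p)$ contains $x$ or $y$, then $f^*\le v$, so $\ell$ is at least the left side of (16). For $\theta\notin[\alpha,1-\alpha]$, inequality (4) is trivial.

**Case 1: $C\cap U$ is convex.** Then $f$ fails to be quasiconvex on some segment of $C\cap U$. Write its restriction to that segment as $F:[0,1]\to\mathbb R$. For some $\theta_0\in(0,1)$ and $\eta>0$,
$$F(\theta_0)\ge\max\{F(0),F(1)\}+2\eta.$$
Choose $\theta_1\le\theta_0\le\theta_2$ in $[0,1]$ to minimize
$$\max\{F(\theta_1),F(\theta_2)\}+\eta(\theta_2-\theta_1).$$
The minimum is less than $F(\theta_0)$, so $\theta_1<\theta_0<\theta_2$. Let $x,y$ be the points with parameters $\theta_1,\theta_2$.

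For $\theta\in(\theta_1,\theta_0]$, comparison with the pair $(\theta,\theta_2)$ gives $\max\{F(\theta),F(\theta_2)\}\ge v+\eta(\theta-\theta_1)$. Since $F(\theta_2)\le v$, this forces $F(\theta)\ge v+\eta(\theta-\theta_1)$. The interval $[\theta_0,\theta_2)$ is symmetric, and (16) follows.

**Case 2: $C\cap U$ is not convex.** Since $C$ is closed, there are two points of $C\cap U$ whose open segment misses $C$. Choose affine coordinates $(r,w)\in\mathbb R\times\mathbb R^{d-1}$ in which these points are $(\pm1,0)$. Put
$$C^\pm=C\cap\{\pm r\ge0\},\qquad\|(r,w)\|_K=|r|+K\|w\|.$$

Let $x_K$ and $y_K$ minimize $\|\cdot\|_K$ over $C^-$ and $C^+$, respectively. Since $\|x_K\|_K\le1$, every limit point of $x_K$ as $K\to\infty$ lies in $C\cap([-1,0]\times\{0\})$. Hence $x_K\to(-1,0)$, and likewise $y_K\to(1,0)$. Fix $K$ so large that $x=x_K$ and $y=y_K$ lie in $U$ and have $|r|\ge3/4$. Both then have $K\|w\|\le1/4$.

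Let $o$ be the point of $[x,y]$ with $r=0$. Then $\|o\|_K\le1/4$. For $u=(1-\theta)x+\theta o$ with $\theta\in[0,1]$,
$$\|u\|_K\le\|x\|_K-\theta/2 .$$
By the minimality of $x$, the $\|\cdot\|_K$-distance from $u$ to $C^-$ is at least $\theta/2$.

In particular $o\notin C$. All other points of $[x,o]$ have $r<0$, so this compact segment has positive distance from the closed set $C^+$. Since all norms are equivalent, $\operatorname{dist}(u,C)$ is at least a positive multiple of $\|u-x\|$ on $[x,o]$. The segment $[o,y]$ is symmetric. ∎

### A.4 Proof of the Commitment lemma (Lemma 4.7)

**The models.** As in the lower bound of Jaksch et al. (2010), we hide one slightly better transition behind a routing tree. Let $h=\lfloor\log_2((S-1)/2)\rfloor$. Take a complete binary tree of depth $h$, in which each action at an internal node selects a child and both children can be selected. Add two holding states $0$ and $1$. The initial state is the root.

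Call each pair of a leaf and an action an *arm*. There are $K=2^hA\in[SA/5,SA]$ arms. Half belong to the left subtree and half to the right.

Put $H=\alpha D/6$ and $\bar H=H+h+1$. If $b$ is small enough, then $h+1\le\alpha H/2$. An arm with parameter $\theta\in[\alpha,1-\alpha]$ leads to state $1$ with probability $\theta\bar H/H\in[\alpha,1-\alpha/2]$, and to state $0$ otherwise. A holding state returns to the root with probability $1/H$ under every action, and otherwise stays put. The cost is $u_1$ in state $1$ and $u_0$ elsewhere.

A *cycle* from the root back to the root has mean length $\bar H$. The diameter is at most $\bar H+2\bar H/\alpha\le D$. Repeating an arm with parameter $\theta$ gives the average cost $x(\theta)$. Also $\bar c_T=x(\bar\theta_T)$, where $\bar\theta_T$ is the fraction of time spent in state $1$.

Set
$$\zeta=(K\bar H/T)^{1/3},\qquad n=\lceil K/\zeta^2\rceil,\qquad\Delta=\sqrt{\alpha K/(256n)}.$$
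We have $\zeta^3\le DSA/T\le b$, so we may assume that $\zeta$ is as small as needed. Then
$$\zeta\le n\bar H/T\le2\zeta,\qquad\sqrt{\alpha/512}\,\zeta\le\Delta\le1/2-\alpha.$$

In a reference model $M_0$, left arms have parameter $\alpha+\Delta$ and right arms have parameter $1-\alpha-\Delta$. Model $M_i$ changes arm $i$ alone, to $\alpha$ if it is a left arm and to $1-\alpha$ otherwise. By Lemma 4.6, each $M_i$ belongs to $\mathcal M(S,A,D)$ and satisfies (4). The prior is uniform on $M_1,\dots,M_K$.

**The first $n$ cycles.** Continue the algorithm arbitrarily after time $T$. Let $E$ be the event that at least $n/2$ of the first $n$ cycles use left arms. Exchanging the two sides if necessary, assume $\mathbb P_0(E)\ge1/2$.

One use of arm $i$ contributes at most $(2\Delta)^2/(\alpha/4)=16\Delta^2/\alpha$ to the Kullback–Leibler divergence from $\mathbb P_0$ to $\mathbb P_i$. Averaged over the right arms, the divergence of the first $n$ cycles is therefore at most $32n\Delta^2/(\alpha K)=1/8$. By Pinsker's and Jensen's inequalities,
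$$\frac2K\sum_{i\text{ right}}\mathbb P_i(E)\ge\frac14.\tag{17}$$

**The final average.** Fix a right arm $i$ and work in $M_i$. Let $L_j$ be the length of cycle $j$. It is independent of the past and of the arm chosen, and its variance is at most $\bar H^2$.

By Chebyshev's inequality, the probability that $E$ holds but the left cycles among the first $n$ last fewer than $n\bar H/4$ steps in total is at most $16/n$. By Markov's inequality, the first $n$ cycles last more than $T$ steps with probability at most $2\zeta$. On $E$ and outside these two events, at least $\zeta T/4$ of the first $T$ steps lie in left cycles.

Let $\vartheta_t$ be the parameter of the arm used in the cycle containing step $t$. All parameters in $M_i$ lie in $[\alpha+\Delta,1-\alpha]$, and the left ones are at most $1/2$. On the event just described,
$$\alpha+\Delta\le\frac1T\sum_{t\le T}\vartheta_t\le1-\alpha-\Big(\frac12-\alpha\Big)\frac\zeta4.\tag{18}$$

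Let $Z_j$ be the sum of $\mathbb 1\{s_t=1\}-\vartheta_t$ over cycle $j$. These are martingale differences with conditional second moments at most $2\bar H^2$. Let $J$ be the cycle containing step $T$. The part of that cycle after $T$ has mean length at most $\bar H$, so Wald's identity gives $\bar H\,\mathbb EJ\le T+\bar H$. Hence
$$\mathbb E\Big|\bar\theta_T-\frac1T\sum_{t\le T}\vartheta_t\Big|\le\frac{\sqrt{2\bar H(T+\bar H)}+\bar H}T\le3\zeta^{3/2}.$$
This difference exceeds $\zeta^{5/4}$ with probability at most $3\zeta^{1/4}$.

For small $\zeta$, the three exceptional probabilities sum to at most $1/8$. By (18) and (4), we get $\ell(\bar c_T)\ge b'\zeta$ with probability at least $\mathbb P_i(E)-1/8$, where $b'>0$ depends only on $\alpha$ and $\kappa$. By (17), the Bayesian regret is at least $b'\zeta T/16$. Finally, $\zeta^3\ge\alpha DSA/(30T)$. ∎

### A.5 Proof of the Crossing lemma (Lemma 4.8)

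Take states $0$ and $1$, with costs $u_0$ and $u_1$, and two actions. From either state, the two actions lead to state $1$ with probabilities
$$(\alpha+\Delta,\ 1-\alpha)\ \text{ in }M_n^+,\qquad(\alpha,\ 1-\alpha-\Delta)\ \text{ in }M_n^-,\qquad\text{where }\Delta=\sqrt{\frac{\alpha}{16n}}.$$
Put $\delta=(1/2-\alpha)/2$, and take $n_0$ so large that $\Delta\le\delta$ and $1/n\le\delta/2$. Both models have diameter at most $2$. By Lemma 4.6, they are feasible and satisfy (4). As before, $\bar c_t=x(\bar\theta_t)$.

The divergence between the laws of the first $n$ steps is at most $2n\Delta^2/\alpha=1/8$. By Pinsker's inequality,
$$\mathbb P^+(\bar\theta_n\le1/2)+\mathbb P^-(\bar\theta_n>1/2)\ge3/4 .$$
The two cases are symmetric under $\theta\mapsto1-\theta$, so assume that the first probability is at least $3/8$.

In $M_n^+$, every step leads to state $1$ with conditional probability at least $\alpha+\Delta$. Since $N\ge n^2$, Azuma's inequality gives $\bar\theta_N\ge\alpha+\Delta/2$ with probability at least $7/8$, if $n_0$ is large enough. So with probability at least $1/4$,
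$$\bar\theta_n\le1/2\qquad\text{and}\qquad\bar\theta_N\ge\alpha+\Delta/2.$$
On this event there are two cases.

If $\bar\theta_N\le1/2+\delta$, then (4) gives $\ell(\bar c_N)\ge\kappa\Delta/2$.

Otherwise, let $t_2\le N$ be the first time after $n$ at which $\bar\theta_t>1/2+\delta$. Let $t_1\ge n$ be the last time before $t_2$ at which $\bar\theta_t\le1/2$. For $t_1<t<t_2$ we have $\bar\theta_t\in(1/2,1/2+\delta]$, so $\ell(\bar c_t)\ge\kappa\delta$ by (4). Since $\bar\theta_t-\bar\theta_{t-1}\le1/t$,
$$\sum_{t_1<t<t_2}\frac1t\ge\delta-\frac1n\ge\frac\delta2 .$$

The lemma follows with $b_1=\min\{\kappa\sqrt\alpha/8,\ \kappa\delta,\ \delta/2\}$. ∎
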